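# Sharp Discretization Error for Discrete Flow Matching Policy Optimization

Claude

*Autonomous unpublished manuscript*

We determine the worst-case Euler discretization error in Reinforcement Learning (RL) fine-tuning of Discrete Flow Matching (DFM) models. Su et al. (2026) show that the expected reward and the policy gradient have error $O(\Delta t)$ for $C^2$ transition rates. Their constants grow exponentially with the size $\Lambda$ of the rates, which typically scales with the sequence length. Under the same smoothness hypothesis, we show that the reward error has exact order $\Lambda(\log\Lambda)^{1/4}\Delta t$ for small steps. The gradient error has exact order $\Lambda^{3/2}(\log\Lambda)^{3/4}\Delta t$ away from the boundary of the parameter set. We also find the exact order near that boundary, and the exact reward error for every Hölder smoothness between one and two. For softmax models on $d$ tokens with bounded logit derivatives, the two errors have exact orders $d\Delta t$ and $d^{3/2}\Delta t$, with constants independent of the vocabulary.

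## 1 Introduction

We prove matching upper and lower bounds on the bias that Euler sampling introduces into policy optimization for DFM. The bounds are non-asymptotic and hold uniformly over finite state spaces.

DFM generates a sequence by running a Continuous-Time Markov Chain (CTMC) with learned rates (Campbell et al., 2024; Gat et al., 2024). The DoMinO framework of Su et al. (2026) fine-tunes these rates by treating each Euler step as an action. It therefore optimizes the reward $J$ of the discretized chain instead of the reward $\tilde J$ of the CTMC. Their Theorem 6.1 bounds both $J-\tilde J$ and its gradient by $O(\Delta t)$.

However, their proof uses Grönwall's lemma and produces constants exponential in the total jump rate. This rate is typically proportional to the sequence length, which is 200 in their DNA experiment. Let $\Lambda$ bound the rate matrix and its first two derivatives. Since stochastic matrices are contractions, one can instead add up the one-step errors, which gives $O(\Lambda^2\Delta t)$ for the reward and $O(\Lambda^3\Delta t)$ for the gradient. Further progress requires cancellation between steps, although rate matrices at different times need not commute and the chain need not mix.

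To find this cancellation, we view the two samplers as one chain driven by two clocks. The CTMC moves at Poisson times and the Euler sampler moves at Bernoulli times. We turn one clock into the other through a dyadic sequence of intermediate clocks. A change at a fine scale moves the ticks only slightly, and a chain with smooth rates can barely detect it. The error is thus governed by how accurately the chain can tell the time.

**Contributions.** We establish three results.

- **Upper bounds.** We bound the reward and gradient errors for $C^2$ rates, and the reward error for rates of Hölder smoothness $\alpha\in[1,2)$ (Theorem 4.1). We assume no lower bound on the rates and no mixing.
- **Lower bounds.** We show that all these bounds are attained, including their logarithmic factors (Theorem 4.2).
- **Softmax models.** We find the exact dependence on the sequence length for the mixture-path parameterization (Theorem 4.3).

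The table summarizes the results for small $\Delta t$ and parameters away from the boundary.

| Setting | Reward error | Gradient error |
|---|---|---|
| $C^2$, Su et al. (2026) | $e^{O(\Lambda)}\Delta t$ | $e^{O(\Lambda)}\Delta t$ |
| $C^2$, adding one-step errors | $O(\Lambda^2\Delta t)$ | $O(\Lambda^3\Delta t)$ |
| $C^2$, this paper | $\asymp\Lambda(\log\Lambda)^{1/4}\Delta t$ | $\asymp\Lambda^{3/2}(\log\Lambda)^{3/4}\Delta t$ |
| $1\le\alpha<2$, this paper | $\asymp\Lambda^{(6+\alpha)/(4+2\alpha)}\Delta t$ | not considered |
| Softmax, this paper | $\asymp d\,\Delta t$ | $\asymp d^{3/2}\Delta t$ |

## 2 Related Works

**Discretization of Discrete Generative Models.** The closest result is Theorem 6.1 of Su et al. (2026). Analyses of related samplers that add local errors are quadratic in the dimension or the total rate (Campbell et al., 2022; Wei and Pearson, 2026). Wan et al. (2026) obtain step counts of order $d^2$ for token-parallel Euler sampling, and $d^{3/2}$ for a corrected sampler with time-independent posteriors. Dmitriev et al. (2026) and Liang et al. (2026) prove sharper guarantees for uniform and masked diffusion. They use the structure of the reversed noising process, which fine-tuned rates need not retain.

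Uniformization avoids discretization by changing the sampler (van Dijk, 1992; Chen and Ying, 2024). Zhang et al. (2026) derive policy gradients in continuous time, and Gupta et al. (2017) bound the bias of tau-leap sensitivity estimates. We keep the DoMinO sampler and determine its own bias.

**Poisson Approximation and Statistical Tools.** For time-independent rates, the reward bound $O(\Lambda\Delta t)$ follows from classical Poisson approximation (Barbour and Hall, 1984). Our lower bounds show that it fails for time-dependent rates.

Several ingredients of our proofs have earlier sources. Dyadic comparison of counts appears in Carter (2002). Polyanskiy and Wu (2017) bound the contraction of a channel by its Hellinger diameter. The bound $w_c\le1/(1-p)$ in Lemma A.2 is known (Dümbgen and Wellner, 2020), and Lemma A.3 adapts the square-root inequality of Glaeser (1963). Our hard instances draw on volatility estimation under one-sided noise (Bibinger et al., 2016) and on the nonregular location rate of Woodroofe (1972). Their amplification step is a case of the tensorization inequality of Kontorovich (2025). We prove the versions that we use.

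## 3 Preliminaries

This section fixes the sampler and the classes of rates.

**Continuous-Time Markov Chain.** Let $S$ be a finite set, and let the parameter set $\Theta$ be the closure of a bounded open set. Write $U_t^\theta(x,y)=u_t^\theta(y,x)$ for the rate from $x$ to $y$. Off-diagonal entries are nonnegative and rows sum to zero. We use the norm $\|D\|=\max_x\sum_y|D(x,y)|$. The time interval is $[0,1]$, since a horizon $T$ reduces to this case on replacing $U_t$ by $TU_{Tt}$. Let $\tilde\Phi^\theta$ be the transition matrix of the CTMC from time $0$ to time $1$.

**Euler Sampler and Reward.** For $\Delta t=1/N$, the sampler of Su et al. (2026) has transition matrix
$$\Phi^\theta=(\mathrm{Id}+\Delta t\,U^\theta_0)(\mathrm{Id}+\Delta t\,U^\theta_{\Delta t})\cdots(\mathrm{Id}+\Delta t\,U^\theta_{1-\Delta t}).$$
Given a source distribution $p_0$ and a reward $r$, set $J(\theta)=p_0\Phi^\theta r$ and $\tilde J(\theta)=p_0\tilde\Phi^\theta r$. We normalize $|r|\le1$. For $|r|\le R_{\max}$, all bounds scale by $R_{\max}$.

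**Smoothness Classes.** The class $\mathcal C_2(\Lambda)$ contains the rates that are $C^2$ on $[0,1]\times\Theta$ and whose partial derivatives of orders $0,1,2$ have norm at most $\Lambda$. By compactness, every $C^2$ model belongs to such a class.

For $1\le\alpha<2$, the class $\mathcal C_\alpha(\Lambda)$ concerns one fixed parameter. It contains the rates that are $C^1$ in time and satisfy
$$\|U_t\|\le\Lambda,\qquad\|\partial_tU_t\|\le\Lambda,\qquad\|\partial_tU_t-\partial_tU_s\|\le\Lambda|t-s|^{\alpha-1}.$$

**Discrete Flow Matching.** In the mixture-path model, $S=\mathcal V^d$ and each jump changes one token. Token $i$ moves to $v\ne x^i$ at rate $\beta_t\,p^{\theta,i}_{1|t}(v|x)$, where $\beta_t=\kappa_t'/(1-\kappa_t)>0$ and $\kappa$ is the scheduler.

We call the model *$M_0$-regular* if it satisfies two conditions. First, each posterior is a softmax of $C^2$ logits $g$ over a nonempty set of tokens that depends only on $(i,x)$. Second, $\beta$ is $C^1$, and $\beta$, $|\partial_t\log\beta|$, $|\partial_tg|$, $|\partial_{\theta_l}g|$ and $|\partial_t\partial_{\theta_l}g|$ are at most $M_0$ for every $l$. A bounded $\beta$ corresponds to early stopping.

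Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$, or on $M_0$ for regular models.

## 4 Theoretical Analysis

We first state the upper bounds, then their converses, and finally the result for softmax models. Define
$$m_\alpha=\begin{cases}\Lambda^{(2-\alpha)/(2+\alpha)},&1\le\alpha<2,\\ \sqrt{\log\Lambda},&\alpha=2,\end{cases}\qquad\quad\mathcal E_\alpha=\min\{1,\ \Lambda\sqrt{m_\alpha}\,\Delta t\}.$$
For a parameter $\theta$, put
$$b=\min\{1,\operatorname{dist}(\theta,\partial\Theta)\},\qquad\Gamma=\min\Big\{\Lambda,\ \sqrt{\Lambda(\log\Lambda+1/b)}\Big\},$$
with $\Gamma=\Lambda$ when $b=0$.

### 4.1 Upper Bounds on the Discretization Error

**Theorem 4.1 (Reward and Gradient Error).** Let $1\le\alpha\le2$, $\Lambda\ge3$ and $\Lambda\Delta t\le1/2$. For rates in $\mathcal C_\alpha(\Lambda)$,
$$|J-\tilde J|\lesssim\mathcal E_\alpha.$$
For rates in $\mathcal C_2(\Lambda)$ and every $\theta\in\Theta$,
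$$\|\nabla_\theta J(\theta)-\nabla_\theta\tilde J(\theta)\|_\infty\lesssim\Gamma\,\mathcal E_2.$$

*Proof.* The proof is in Appendix A.1. ∎

Up to a constant, the step condition is what makes the Euler matrices stochastic throughout the class. Since the reward is arbitrary, the first bound also controls the total variation distance between the terminal laws. The proof shows that the gradient itself is $O(\Gamma)$. On that scale, the gradient is as accurate as the reward.

### 4.2 Matching Lower Bounds

**Theorem 4.2 (Optimality).** Let $1\le\alpha\le2$, let $\Lambda$ exceed a constant depending only on $\alpha$, and let $\Lambda\Delta t\le1/2$. There are a finite state space, rates in $\mathcal C_\alpha(\Lambda)$, a source and a reward such that
$$|J-\tilde J|\gtrsim\mathcal E_\alpha.$$
For every $b\in[0,1]$, there is also an instance in $\mathcal C_2(\Lambda)$ with $\Theta=[0,2]$ such that
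$$|J'(b)-\tilde J'(b)|\gtrsim\Gamma\,\mathcal E_2.$$

*Proof.* The construction is in Appendix A.2. ∎

Thus two time derivatives are needed for an error nearly linear in $\Lambda$. With one bounded derivative, the exact order is $\Lambda^{7/6}\Delta t$. The quantity $m_\alpha$ counts the time windows in which the chain can measure the fluctuation of its own clock.

### 4.3 Error Bounds for Softmax Models

**Theorem 4.3 (Dependence on Sequence Length).** There is $c=c(M_0)>0$ such that every $M_0$-regular model with $d\Delta t\le c$ satisfies
$$|J-\tilde J|\lesssim d\,\Delta t,\qquad\|\nabla_\theta J-\nabla_\theta\tilde J\|_\infty\lesssim d^{3/2}\Delta t.$$
For all large $d$ and all $\Delta t\le1/d$, each order is attained by a $1$-regular model with $|\mathcal V|=3$.

*Proof.* Appendix A.3 proves both directions. ∎

For a small target bias $\varepsilon$, the worst-case number of Euler steps therefore has order $d/\varepsilon$ for the reward and $d^{3/2}/\varepsilon$ for the gradient.

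## 5 Discussion and Conclusion

We have found the worst-case bias of the DoMinO objective and its gradient up to constant factors. The lower bounds concern the worst case: the instances of Theorem 4.2 depend on $\Lambda$ and $\Delta t$, and a particular model may have a smaller error.

The results apply to the sampler analyzed by Su et al. (2026), which makes at most one jump per step. They do not extend to the variant that updates tokens independently in parallel. To see this, start from the all-zero sequence, and let each zero token jump at rate one to the value $1+\#\{\text{nonzero tokens}\}$. The CTMC never repeats a nonzero value. The parallel sampler does so whenever two tokens jump in the same step. One pair collides with probability $\asymp\Delta t$, and two distinct pairs both collide with probability $O(\Delta t^2)$. By Bonferroni's inequality, the parallel sampler has error $\gtrsim d^2\Delta t$ when $d^2\Delta t$ is small. This exceeds the bound of Theorem 4.3 by a factor of order $d$.

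## Impact Statement

The results are mathematical and concern the accuracy of an existing fine-tuning method. They can inform the choice of step size.

# Appendix

## A Proofs of Main Text

Throughout, $h=\Delta t$, and a dot denotes the derivative in one fixed coordinate of $\theta$. We use four classical results.

- **Uniformization** (van Dijk, 1992). Suppose that $\Lambda$ bounds all exit rates, and put $P_t=\mathrm{Id}+U_t/\Lambda$. The transition matrix over an interval is $\mathbb E[P_{\tau_1}\cdots P_{\tau_n}]$, where $\tau_1<\dots<\tau_n$ form a Poisson process of rate $\Lambda$ on that interval.
- **The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality** (Massart, 1990). The empirical distribution function $F_n$ of $n$ independent samples from $F$ satisfies $\mathbb P(\|F_n-F\|_\infty>s)\le2e^{-2ns^2}$.
- **Poisson approximation** (Barbour and Hall, 1984). If $Np\ge1$, then $\mathrm{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\ge p/32$.
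- **Attraction to the normal law** (Feller, 1971, XVII.5). If $X_j$ are i.i.d. and centered, and $\mathbb E[X_1^2;|X_1|\le x]\sim\log x$, then $\sum_{j\le n}X_j/\sqrt{n\log n}$ converges in law to $\mathcal N(0,1/2)$.

### A.1 Proof of Theorem 4.1

For a stochastic matrix $K$, define the function $\operatorname{Var}_Kf=K(f^2)-(Kf)^2$. It is concave in $K$. We say that a matrix $D$ with zero row sums has *type $(\sigma,\lambda)$ at $K$* if, pointwise and for every $f$,
$$|Df|\le\sigma\sqrt{\operatorname{Var}_Kf}+\lambda\|f\|_\infty.$$
This implies $\|D\|\le\sigma+\lambda$, and $D$ always has type $(0,\|D\|)$. The same inequality with $K(f^2)$ in place of the variance implies type $(\sigma,2\lambda)$: at the state $x$, apply it to $f-Kf(x)$.

Our first lemma shows that the first components of types add in squares along a product.

**Lemma A.1 (Perturbation of Products).** Let $K_j,K'_j$, $1\le j\le M$, be stochastic matrices differentiable in $\theta$, with ordered products $\Pi,\Pi'$. Suppose that $\dot K_j$ and $\dot K'_j$ have type $(\sigma_j,\lambda_j)$ at $K_j$ and $K'_j$, respectively. Suppose that $D_j=K_j'-K_j$ has type $(\eta_j,\zeta_j)$ at $(K_j+K_j')/2$. Put
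$$G_0=|\sigma|_2+|\lambda|_1,\qquad E=|\eta|_2+|\zeta|_1,\qquad F=\sum_j\|\dot D_j\|.$$
Then $\dot\Pi$ has type $(|\sigma|_2,|\lambda|_1)$ at $\Pi$, and
$$\|\Pi'-\Pi\|\le2E,\qquad\|\dot\Pi'-\dot\Pi\|\le6G_0E+F.$$

*Proof.* Fix a state $x$ and $\|f\|_\infty\le1$. Put $\mu_j=\delta_xK_1\cdots K_j$ and $f_j=K_{j+1}\cdots K_Mf$. Telescoping gives $\sum_j\mu_{j-1}\operatorname{Var}_{K_j}f_j=\operatorname{Var}_\Pi f(x)$. For any matrices $V_j$ of type $(\sigma_j,\lambda_j)$ at $K_j$, Cauchy–Schwarz yields
$$\sum_j\mu_{j-1}|V_jf_j|\le|\sigma|_2\sqrt{\operatorname{Var}_\Pi f(x)}+|\lambda|_1\le G_0.\tag{A.1}$$
Taking $V_j=\dot K_j$ proves the first claim.

Next put $g_j=\sum_{l>j}K_{j+1}\cdots K_{l-1}V_lf_l$. Applying (A.1) to the tail of the product gives $\|g_j\|_\infty\le G_0$. Since $K_jg_j=g_{j-1}-V_jf_j$,
$$\operatorname{Var}_{K_j}g_j\le K_j(g_j^2)-g_{j-1}^2+2G_0|V_jf_j|.$$
As $g_M=0$, summation gives $\sum_j\mu_{j-1}\operatorname{Var}_{K_j}g_j\le2G_0^2$. Hence any matrices $W_j$ of type $(\eta_j,\zeta_j)$ at $K_j$ satisfy
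$$\sum_j\mu_{j-1}|W_jg_j|\le\sqrt2\,G_0E.\tag{A.2}$$
This bounds the sum of all products in which one factor is replaced by $W_j$ and a later factor by $V_l$. Exchanging the two families gives the same bound for the opposite order.

Now let $K_j^s=(1-s)K_j+sK'_j$, with product $\Pi^s$, and let $a_s=(2\min\{s,1-s\})^{-1/2}\ge1$. By concavity, $\dot K_j^s$ has type $(\sigma_j,\lambda_j)$ at $K^s_j$, and $D_j$ has type $(a_s\eta_j,\zeta_j)$ there. The product rule, (A.1) and (A.2) give
$$\|\partial_s\Pi^s\|\le a_sE,\qquad\|\partial_s\dot\Pi^s\|\le2\sqrt2\,a_sG_0E+F.$$
Integrate over $s$, using $\int_0^1a_s\,ds=2$. ∎

The second lemma compares the tick counts of the two clocks.

**Lemma A.2 (Binomial Density).** Let $0<p\le1/2$, let $c\ge1$ be an integer, and put $k=cp$. The density $w_c$ of $\mathrm{Bin}(c,p)$ with respect to $\mathrm{Poi}(k)$ satisfies
$$0\le w_c\le2,\qquad|w_c(n)-1|\le2p\Big(1+\frac{(n-k)^2}{k}\Big).$$
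In particular, $\|w_c-1\|_{L^4(\mathrm{Poi}(k))}\lesssim p$ when $k\ge1/4$.

*Proof.* The function $\phi(u)=\log\frac{c-u}{c-k}$ decreases and vanishes at $k$. For $n\le c$,
$$\log w_c(n)=\sum_{i=0}^{n-1}\phi(i)-\int_0^k\phi.$$
The sum is at most $\phi(0)+\int_0^k\phi$, so $w_c\le1/(1-p)\le1+2p$. The sum is also at least $\int_0^n\phi$. Using $\log y\le y-1$, we get
$$w_c(n)-1\ge\log w_c(n)\ge k-n-(c-n)\log\frac{c-n}{c-k}\ge-\frac{(n-k)^2}{c-k}.$$
The outer inequality also holds for $n>c$, where $w_c(n)=0$. Finally, $1/(c-k)\le2p/k$, and the eighth central Poisson moment is $O(k^4)$ for $k\ge1/4$. ∎

These lemmas give a general comparison of the samplers. Define the squared Hellinger modulus
$$\rho(t,q)=\max_x\sum_y\Big(\sqrt{P_t(x,y)}-\sqrt{P_q(x,y)}\Big)^2.$$

**Proposition A.1 (Comparison of Clocks).** Let $U$ be $C^1$, let $\Lambda\ge3$ bound its exit rates, and let $p=\Lambda h\le1/2$. Suppose that, at the given parameter and for all $t,q\in[0,1]$:

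1. $\|P_t-P_q\|\le|t-q|$ and $\|\dot P_t-\dot P_q\|\le|t-q|$;
2. $\rho(t,q)\le A(q)(t-q)^2+B(q)|t-q|$, where $A,B\ge0$ have integrals $\bar A,\bar B$;
3. $\dot P_t$ has type $(\sigma,\lambda)$ at $P_t$.

For $m\in[1,\Lambda]$, put
$$\mathcal E=p\Big(\sqrt m+\sqrt{\bar A/m}+(\bar B^2\Lambda/m)^{1/4}\Big),\qquad G=(1+\sigma)\sqrt\Lambda+\lambda\Lambda.$$
Then $\|\Phi-\tilde\Phi\|\lesssim\min\{1,\mathcal E\}$ and $\|\dot\Phi-\dot{\tilde\Phi}\|\lesssim G\min\{1,\mathcal E\}$.

*Proof.* **Step 1: Intermediate clocks.** For ordered times $\tau=(\tau_1,\dots,\tau_n)$, write $K_\tau=P_{\tau_1}\cdots P_{\tau_n}$. Let $I$ be an interval of $c$ grid cells, with length $\ell=ch$, and put $k=\Lambda\ell$. Expectations and $L^r$ norms below refer to a Poisson process $\tau$ of rate $\Lambda$ on $I$, whose number of points is $n$. Define
$$\tilde K_I=\mathbb E[K_\tau],\qquad K_I=\mathbb E[w_c(n)K_\tau].$$
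The first matrix is the exact transition matrix. The second uses a binomial number of independent uniform ticks. We may differentiate under these expectations because $\|\dot K_\tau\|$ grows at most linearly in $n$.

By Lemma A.1, $\dot K_\tau$ has type $(\sigma\sqrt n,\lambda n)$ at $K_\tau$. Consider any $\theta$-independent mixture of the $K_\tau$ with mean count $k$. By Cauchy–Schwarz and concavity, its derivative has type $(\sigma\sqrt k,\lambda k)$ at that mixture. Every block matrix below is such a mixture. Hence $G_0\le G$ whenever we apply Lemma A.1 to a partition of $[0,1]$. In particular $\|\dot\Phi\|,\|\dot{\tilde\Phi}\|\le G$, so it remains to prove the bounds $\mathcal E$ and $G\mathcal E$.

Let $\mathcal P_j$ be the partition with endpoints $h\lfloor iN2^{-j}\rfloor$, $0\le i\le2^j$, with empty intervals discarded. Passing to $\mathcal P_{j+1}$ splits each interval into at most two, whose cell counts differ by at most one. Put $j_0=\lfloor\log_2m\rfloor$ and $j_*=\lceil\log_2N\rceil$. For $j<j_*$, all lengths lie between $2^{-j-1}$ and $2^{-j+1}$. The partition $\mathcal P_{j_*}$ consists of single cells. We compare consecutive terms of
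$$\tilde\Phi,\quad\prod_{I\in\mathcal P_{j_0}}K_I,\quad\prod_{I\in\mathcal P_{j_0+1}}K_I,\quad\dots,\quad\prod_{I\in\mathcal P_{j_*}}K_I,\quad\Phi.$$
By Lemma A.1, it suffices to show that the quantities $E$ sum to $O(\mathcal E)$ and the quantities $F$ sum to $O(G\mathcal E)$.

**Step 2: The first comparison.** For $I\in\mathcal P_{j_0}$ we have $k\ge1/2$. Put $D=K_I-\tilde K_I=\mathbb E[(w_c-1)K_\tau]$. Lemma A.2 gives
$$|Df|\lesssim p\sqrt{\tilde K_I(f^2)},\qquad\|\dot D\|\lesssim p(\sigma\sqrt k+\lambda k).$$
Thus $D$ has type $(O(p),0)$ at $(K_I+\tilde K_I)/2$. There are at most $m$ intervals, so $E\lesssim p\sqrt m$ and $F\lesssim Gp\sqrt m$.

**Step 3: A splitting identity.** Suppose that $I$ splits into $I_1,I_2$, with cell counts $c_1,c_2$ and tick counts $n_1,n_2$. Put
$$w=w_c(n),\qquad w'=w_{c_1}(n_1)w_{c_2}(n_2),\qquad W=|w-1|+|w'-1|.$$
Then $K'_I:=K_{I_1}K_{I_2}=\mathbb E[w'K_\tau]$. The sum of the two independent binomial counts is $\mathrm{Bin}(c,p)$, so $\mathbb E[w'\mid n]=w$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $n$. Then $\mathbb E[(w'-w)K_{\tau'}]=0$, and therefore
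$$D:=K_I'-K_I=\mathbb E\big[(w'-w)(K_\tau-K_{\tau'})\big].\tag{A.3}$$
The same identity holds for the derivatives.

**Step 4: Levels with $2^j\le\Lambda$.** Both children have mean count at least $1/4$, so $\|W\|_4\lesssim p$ by Lemma A.2. Put $H^2=\sum_{i\le n}\rho(\tau_i,\tau_i')$.

From any starting state, the two path laws defined by $\tau$ and $\tau'$ have Hellinger affinity at least $\prod_i(1-\rho(\tau_i,\tau_i')/2)\ge1-H^2/2$. Hence
$$|K_\tau f-K_{\tau'}f|\le H\Big(\sqrt{K_\tau(f^2)}+\sqrt{K_{\tau'}(f^2)}\Big).$$
Also $|w'-w|\le W(\sqrt w+\sqrt{w'})$, because $|\sqrt y-1|\le|y-1|$. Applying Cauchy–Schwarz to (A.3) gives
$$|Df|^2\le4\|WH\|_2^2\;\mathbb E\big[(w+w')(K_\tau+K_{\tau'})(f^2)\big]=4\|WH\|_2^2\,(3K_I+K_I')(f^2).$$
So $D$ has type $(\eta_I,0)$ at $(K_I+K'_I)/2$, where $\eta_I=5\|WH\|_2\lesssim p\|H\|_4$.

To bound $H$, write $I=[a,a+\ell]$. For $n\ge1$, put $q_i=a+i\ell/n$ and
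$$Z=\frac\ell n+\max_{1\le i\le n}\max\{|\tau_i-q_i|,|\tau_i'-q_i|\}.$$
Put $Z=0$ if $n=0$. The DKW inequality gives $\mathbb E[Z^4\mid n]\lesssim\ell^4/n^2$ for $n\ge1$. For every $q\in[q_{i-1},q_i]$,
$$\rho(\tau_i,\tau_i')\le2\rho(\tau_i,q)+2\rho(\tau_i',q)\le4\big(A(q)Z^2+B(q)Z\big).$$
Averaging over $q$ and summing over $i$ gives
$$H^2\le\frac{4n}{\ell}\Big(Z^2\int_IA+Z\int_IB\Big),\qquad\text{so}\qquad\|H\|_4^2\lesssim\ell\int_IA+\sqrt k\int_IB.$$
At level $j$ we therefore have
$$E_j^2=\sum_I\eta_I^2\lesssim p^2\big(2^{-j}\bar A+\sqrt{\Lambda2^{-j}}\,\bar B\big).\tag{A.4}$$

For the derivative, apply Lemma A.1 to the individual ticks. The difference $P_{\tau_i'}-P_{\tau_i}$ has type $(2\sqrt{\rho(\tau_i,\tau_i')},0)$ at the midpoint of the two matrices. Thus
$$\|\dot K_\tau-\dot K_{\tau'}\|\le12H(\sigma\sqrt n+\lambda n)+2nZ.$$
Since $|w'-w|\le W$, identity (A.3) gives $\|\dot D\|\lesssim\eta_I(\sigma\sqrt k+\lambda k)+p\ell\sqrt k$. The values of $k$ sum to $\Lambda$, so Cauchy–Schwarz yields
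$$F_j\lesssim GE_j+p\sqrt{\Lambda2^{-j}}.\tag{A.5}$$
The bounds (A.4) and (A.5) decay geometrically in $j$. Since $2^{j_0}\ge m/2$, these levels contribute $\sum E_j\lesssim\mathcal E$ and $\sum F_j\lesssim G\mathcal E$.

**Step 5: Levels with $2^j>\Lambda$.** Now $k\le2$. Unsplit intervals contribute nothing, and in a split interval each child has mean count at least $k/3$.

For $n\le1$, both $w$ and $w'$ equal $(1-p)^{c-n}e^k$. For $n\ge2$, Lemma A.2 gives $|w'-w|\lesssim pn^2/k$. Since $\mathbb E[n^4;n\ge2]\lesssim k^2$, we obtain $\mathbb E[n^2|w'-w|]\lesssim pk$.

Each difference $P_{\tau'_i}-P_{\tau_i}$ has type $(0,\ell)$. Lemma A.1 gives $\|K_\tau-K_{\tau'}\|\lesssim n\ell$ and $\|\dot K_\tau-\dot K_{\tau'}\|\lesssim Gn^2\ell$. By (A.3),
$$\|D\|\lesssim pk\ell,\qquad\|\dot D\|\lesssim Gpk\ell.$$
Hence $E_j\lesssim p\Lambda2^{-j}$ and $F_j\lesssim Gp\Lambda2^{-j}$. These sum to $O(p)$ and $O(Gp)$.

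**Step 6: The last comparison.** On the cell $I=[ih,(i+1)h]$,
$$K_I=(1-p)\mathrm{Id}+\frac ph\int_IP_t\,dt.$$
The Euler factor is $(1-p)\mathrm{Id}+pP_{ih}$. The difference and its derivative have norm at most $ph$, so $E,F\le p$. Adding Steps 2, 4, 5 and 6 proves the proposition. ∎

The last lemma derives hypotheses 2 and 3 from smoothness. It uses the fact that a smooth nonnegative function cannot have a large derivative where it is small.

**Lemma A.3 (Smoothness and Positivity).** Let $\pi$ be a $C^1$ curve of nonnegative vectors on $[q-b,q+b]$, where $0<\delta\le b\le1$. Suppose that $|\pi'|_1\le1$ and $|\pi'(t)-\pi'(s)|_1\le|t-s|^{\alpha-1}$. Then $\pi'(q)=v+z$, where, with $0/0=0$,
$$\sum_y\frac{v_y^2}{\pi_y(q)}\le8\int_\delta^1u^{\alpha-3}\,du+\frac2b,\qquad|z|_1\le4\delta^{\alpha-1}.$$

*Proof.* For $0<u\le b$, the remainders $R_\pm=\pi(q\pm u)-\pi(q)\mp u\pi'(q)$ have $\ell^1$ norm at most $u^\alpha$. From now on, evaluate $\pi$ and $\pi'$ at $q$. Nonnegativity gives $u|\pi'|\le\pi+|R_+|+|R_-|$ coordinatewise. Hence the set $\mathcal B_u=\{y:2\pi_y<u|\pi_y'|\}$ satisfies
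$$\sum_{y\in\mathcal B_u}|\pi_y'|\le4u^{\alpha-1}.$$
For $u>b$, this sum is at most $1$. Let $z$ be the restriction of $\pi'$ to $\mathcal B_\delta$, and let $v=\pi'-z$. For $y\notin\mathcal B_\delta$,
$$\frac{(\pi'_y)^2}{\pi_y}=2|\pi'_y|\int_\delta^\infty\mathbf 1\{y\in\mathcal B_u\}\,\frac{du}{u^2}.$$
Sum over $y$ and split the integral at $b$. ∎

**Theorem A.1 (Theorem 4.1 Restated).** If $\Lambda\ge3$ and $\Lambda h\le1/2$, the reward error on $\mathcal C_\alpha(\Lambda)$ is $O(\mathcal E_\alpha)$, and the gradient error on $\mathcal C_2(\Lambda)$ is $O(\Gamma\mathcal E_2)$.

*Proof.* We apply Proposition A.1, with $\dot P=0$ when $\alpha<2$. Hypothesis 1 holds by definition of the classes.

For hypothesis 2, put $\delta=\Lambda^{-2/(2+\alpha)}$, $b_q=\min\{q,1-q\}$ and $s=t-q$. If $b_q<\delta$, take $A(q)=0$ and $B(q)=1$. This is valid because $\rho(t,q)\le\|P_t-P_q\|$.

If $b_q\ge\delta$, apply Lemma A.3 to a row $\pi(t)=P_t(x,\cdot)$. We obtain $\pi(t)=\pi(q)+sv+e$, with $|e|_1\le4\delta^{\alpha-1}|s|+|s|^\alpha$. Comparing both square roots with $\sqrt{(\pi(q)+sv)_+}$ gives, coordinatewise,
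$$\big(\sqrt{\pi(t)}-\sqrt{\pi(q)}\big)^2\le2s^2v^2/\pi(q)+2|e|.$$
Since $|s|^\alpha\le\delta^{\alpha-2}s^2+\delta^{\alpha-1}|s|$, we can take
$$A(q)=16\int_\delta^1u^{\alpha-3}\,du+\frac4{b_q}+2\delta^{\alpha-2},\qquad B(q)=10\delta^{\alpha-1}.$$
Integration gives $\bar A\lesssim m_\alpha^2$ and $\bar B\lesssim\delta^{\alpha-1}$. Hence $\bar B^2\Lambda\lesssim\Lambda^{3(2-\alpha)/(2+\alpha)}\le m_\alpha^3$. The choice $m=m_\alpha$ gives $\mathcal E\lesssim p\sqrt{m_\alpha}$.

For hypothesis 3, let $\alpha=2$. The matrix $\dot P_t$ always has type $(0,1)$, which gives $G\le2\Lambda$. If $b>0$, we can also apply Lemma A.3 along the chosen coordinate of $\theta$, with $\delta'=\min\{b,\Lambda^{-1/2}\}$ in place of $\delta$. By Cauchy–Schwarz, $\dot P_t$ then has type $(\sigma,8\delta')$, where
$$\sigma^2=8\log(1/\delta')+2/b\lesssim\log\Lambda+1/b.$$
The better of the two choices gives $G\lesssim\Gamma$. This holds for each coordinate of $\theta$, and both claims follow. ∎

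### A.2 Proof of Theorem 4.2

The hard chain records a noisy timestamp at each jump. The noise variables $\xi_j$ are i.i.d. with the Gamma density $f(x)\propto x^{\alpha-1}e^{-x}\mathbf 1\{x>0\}$. In this subsection, put
$$k=\lceil\Lambda/m_\alpha\rceil,\qquad\delta=\sqrt k/\Lambda.$$
The duration of $k$ Poisson gaps has standard deviation $\delta$. We first show that $k$ timestamps suffice to measure time at this resolution.

**Lemma A.4 (Reading the Time).** There is a coordinatewise nondecreasing map $\mathsf S:\mathbb R^k\to\mathbb R$, with $\mathsf S(y+s\mathbf 1)=\mathsf S(y)+s$, such that $\mathsf S(\xi_1,\dots,\xi_k)/\delta$ is bounded in probability as $\Lambda\to\infty$. In particular, $\mathsf S$ is $1$-Lipschitz in the supremum norm.

*Proof.* For $\alpha<2$, we have $\delta\asymp k^{-1/\alpha}$. Since $\mathbb P(\xi\le s)\asymp s^\alpha$ for $0<s\le1$, the minimum has the required properties.

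For $\alpha=2$, we have $\delta\asymp(k\log k)^{-1/2}$. Put $\varepsilon=k^{-1/2}$ and $\chi(x)=1/\max\{x,\varepsilon\}$. Define
$$\mathsf S(y)=\min\Big\{s:\ \frac1k\sum_j\chi(y_j-s)\ge\mathbb E\chi(\xi)\Big\}.$$
The average is continuous and nondecreasing in $s$, with limits $0$ and $1/\varepsilon$. So $\mathsf S$ is well defined, monotone and translation equivariant. For $|s|\le\varepsilon$ and large $k$,
$$\mathbb E\chi(\xi-s)^2\le4\,\mathbb E\chi(\xi)^2\lesssim\log k,\qquad\frac d{ds}\mathbb E\chi(\xi-s)\ge\int_{2\varepsilon}^1\frac{xe^{-x}}{4x^2}\,dx\gtrsim\log k.$$
Chebyshev's inequality gives $\mathbb P(|\mathsf S(\xi)|>s)\lesssim1/(s^2k\log k)$ for $0<s\le\varepsilon$. Since $\delta/\varepsilon\to0$, the claim follows. ∎

**Theorem A.2 (Theorem 4.2 Restated).** For large $\Lambda$ and $\Lambda h\le1/2$, some instance in $\mathcal C_\alpha(\Lambda)$ has reward error $\gtrsim\mathcal E_\alpha$. For each $b\in[0,1]$, some instance in $\mathcal C_2(\Lambda)$ with $\Theta=[0,2]$ has gradient error $\gtrsim\Gamma\mathcal E_2$ at $\theta=b$.

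*Proof.* It suffices to construct instances in $\mathcal C_\alpha(C\Lambda)$ for a constant $C\ge1$, because replacing $\Lambda$ by $\Lambda/C$ changes $\mathcal E_\alpha$ and $\Gamma$ only by constant factors.

Put $p=\Lambda h$ and $n_0=\lfloor\Lambda/10\rfloor$. We run both clocks on $[0,\infty)$. Under $\tilde{\mathbb E}$, the times $\tau_j$ form a Poisson process of rate $\Lambda$. Under $\mathbb E$, they are obtained by keeping each point of $\{0,h,2h,\dots\}$ independently with probability $p$. In both cases, the gaps between consecutive times are i.i.d. Put $Y_j=\tau_j+\xi_j$.

**Step 1: One group of timestamps.** For $l=1,2,3$, define
$$T_l=\mathsf S\Big(\big(Y_{(l-1)k+j}-(j-1)/\Lambda\big)_{j\le k}\Big).$$
Under the Poisson clock, Lemma A.4 and Kolmogorov's maximal inequality show that $(T_2-T_1-k/\Lambda)/\delta$ is bounded in probability. We can therefore fix $c_0\in(0,1]$, depending only on $\alpha$, such that for $\omega=c_0/\delta$ and all large $\Lambda$,
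$$\tilde\gamma:=\tilde{\mathbb E}e^{i\omega(T_2-T_1)}\quad\text{satisfies}\quad|\tilde\gamma|\ge1/2.$$
Define $\gamma$ in the same way for the Euler clock. Let $\tilde\psi$ and $\psi$ be the characteristic functions of one gap at $\omega$.

By equivariance, $T_1-\tau_k$, $T_2-\tau_{k+1}$ and $T_3-\tau_{2k+1}$ depend only on the gaps and noise inside their own blocks. The last two have the same law. So $T_3-T_1$ has the law of $T_2-T_1$ plus $k$ further independent gaps. Its characteristic functions at $\omega$ are $\gamma\psi^k$ and $\tilde\gamma\tilde\psi^k$.

The gaps are exponential and geometric, respectively, so
$$|\tilde\psi|^{-2}=1+\frac{c_0^2}k,\qquad|\psi|^{-2}=1+\frac{2(1-p)(1-\cos\omega h)}{p^2}\le1+\frac{(1-p)c_0^2}k.$$
The mean value theorem gives $|\psi|^k-|\tilde\psi|^k\ge c_0^2p/8$. Consequently,
$$|\gamma\psi^k-\tilde\gamma\tilde\psi^k|+|\gamma-\tilde\gamma|\ge|\tilde\gamma|\,|\psi^k-\tilde\psi^k|\ge c_0^2p/16.$$
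Among the sines and cosines of $\omega(T_2-T_1)$ and $\omega(T_3-T_1)$, there is thus a statistic $V$ whose two means satisfy $|v-\tilde v|\ge c_0^2p/64$.

**Step 2: Many groups.** Compute $V$ on $M=\lfloor n_0/(3k)\rfloor\asymp m_\alpha$ consecutive groups of $3k$ timestamps. Since $V$ is translation invariant, the values $V_1,\dots,V_M$ are i.i.d. under either clock. Put
$$u=\min\Big\{\frac1{\sqrt M},\frac1{M|v-\tilde v|}\Big\}.$$
The product $\prod_l(1+iuV_l)$ has modulus at most $\sqrt e<2$. Its means are $(1+iuv)^M$ and $(1+iu\tilde v)^M$. Both have modulus at least one, and their arguments differ by an angle between $\frac12Mu|v-\tilde v|$ and $1$. Half the real part or half the imaginary part is therefore a continuous function $\Psi(Y_1,\dots,Y_{n_0})$ with $|\Psi|\le1$ and
$$|\mathbb E\Psi-\tilde{\mathbb E}\Psi|\gtrsim\min\{1,p\sqrt M\}\asymp\mathcal E_\alpha.\tag{A.6}$$

**Step 3: The finite horizon.** We show that (A.6) survives multiplication of $\Psi$ by $\mathbf 1\{\tau_{n_0}<1\}$. Let $g_l$ be independent exponential variables of rate $\Lambda$, and let $q=-\log(1-p)\in[p,p+p^2]$. Couple the Poisson and Euler clocks by
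$$\tilde\tau_j=\sum_{l\le j}g_l,\qquad\tau_j=h\sum_{l\le j}\lceil\Lambda g_l/q\rceil-h.$$
With $X=\tilde\tau_{n_0}$, we have $\max_{j\le n_0}|\tau_j-\tilde\tau_j|\le p(1+X)$.

The density $f$ has bounded variation. So the two conditional means of $\Psi$, given the clocks, differ by $O(n_0p(1+X))$. The indicators of $\tau_{n_0}\ge1$ and $X\ge1$ can differ only if $|X-1|\le p(1+X)$. This confines $X$ to an interval of length $O(p)$ in $[1/3,3]$. For $t\ge1/3$, the density of $X$ is
$$\Lambda e^{-\Lambda t}\frac{(\Lambda t)^{n_0-1}}{(n_0-1)!}\le\Lambda2^{n_0}e^{-\Lambda t/2}\le\Lambda e^{-\Lambda t/4}.$$
It follows that
$$\big|\mathbb E[\Psi;\tau_{n_0}\ge1]-\tilde{\mathbb E}[\Psi;\tau_{n_0}\ge1]\big|\lesssim p\Lambda e^{-\Lambda/12}.$$
Since $\mathcal E_\alpha\ge p$, this is negligible in (A.6) for large $\Lambda$, uniformly in $h$.

**Step 4: A finite chain.** Take a finite set $\mathcal A\subset\mathbb R$ and a smooth partition of unity $(\varphi_a)_{a\in\mathcal A}$ on $\mathbb R$ with bounded derivatives. It defines a random rounding that sends $y$ to $a$ with probability $\varphi_a(y)$. Using longer and finer grids, choose a sequence of such roundings that converges to $y$ for each fixed $y$.

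Put $\nu_t(a)=\int\varphi_a(y)f(y-t)\,dy$. The states are the lists over $\mathcal A$ of length at most $n_0$, and the chain starts at the empty list. A list that is not full appends $a$ at rate $\Lambda\nu_t(a)$. Full lists are absorbing. The reward is $\Psi$ on full lists and zero elsewhere.

These rates are smooth, and $|\partial_t\nu_t|_1$ is at most the total variation of $f$. For $1<\alpha\le2$ and $0<s\le1$,
$$|\partial_t\nu_{t+s}-\partial_t\nu_t|_1\le\|f'(\cdot+s)-f'\|_{L^1}\lesssim\int_0^{3s}|f'|+s\int_s^\infty|f''|\lesssim s^{\alpha-1}.$$
For $\alpha=1$, the Hölder condition follows from the derivative bound. Thus the chain lies in $\mathcal C_\alpha(C\Lambda)$, with $C$ independent of the rounding.

For fixed $\Lambda$ and $h$, refining the rounding makes $J$ and $\tilde J$ converge to $\mathbb E[\Psi;\tau_{n_0}<1]$ and $\tilde{\mathbb E}[\Psi;\tau_{n_0}<1]$. A sufficiently fine rounding therefore gives a reward error $\Delta$ with $|\Delta|\gtrsim\mathcal E_\alpha$.

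**Step 5: The gradient.** Let $\alpha=2$. Attach to each appended entry an independent label with a smooth law $Q_\theta$ on a finite set. If the first two derivatives of $Q_\theta$ are $O(1)$ in $\ell^1$, the new chain lies in $\mathcal C_2(C\Lambda)$ for a larger constant $C$. Multiply the reward by a function $r_2$ of the $n_0$ labels, with $|r_2|\le1$. Independence gives
$$J'(\theta)-\tilde J'(\theta)=\Delta\cdot\frac d{d\theta}Q_\theta^{\otimes n_0}(r_2).$$
We give two choices of labels and evaluate the last derivative at $\theta=b$.

First, let $Q_\theta$ be Bernoulli with mean $\theta/4$, and let $r_2$ indicate that the sum of the labels exceeds $j$. The derivative is $\frac{n_0}4\mathbb P(\mathrm{Bin}(n_0-1,b/4)=j)$. When $j$ is a mode, Chebyshev's inequality shows that this is $\gtrsim\Lambda/\sqrt{1+\Lambda b}$.

Second, let $Q_\theta$ be the rounded law of $\theta+\xi$, which has the required smoothness by Step 4. Before rounding, the score of the $n_0$ labels is $\Sigma=\sum_j(1-1/\xi_j)$. Its summands are centered, and their second moment truncated at $x$ is asymptotic to $\log x$. Attraction to the normal law and Fatou's lemma give $\mathbb E|\Sigma|\gtrsim\sqrt{\Lambda\log\Lambda}$. Take
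$$r_2(y)=\operatorname{sgn}\sum_j\Big(1-\frac1{y_j-b}\Big),$$
with value zero where this is undefined. The derivative equals $\mathbb E[r_2(\text{rounded labels})\,\Sigma]$. Since $r_2$ is continuous almost everywhere, this tends to $\mathbb E|\Sigma|$ as the rounding is refined.

Finally, $\Gamma\asymp\max\{\Lambda/\sqrt{1+\Lambda b},\sqrt{\Lambda\log\Lambda}\}$, so one of the two choices gives the claim. ∎

### A.3 Proof of Theorem 4.3

**Theorem A.3 (Theorem 4.3 Restated).** For $M_0$-regular models with $dh\le c(M_0)$, the reward and gradient errors are $O(dh)$ and $O(d^{3/2}h)$. For large $d$ and $h\le1/d$, each order is attained with $M_0=1$ and $|\mathcal V|=3$.

*Proof.* **Upper bounds.** Exit rates are at most $M_0d$. Differentiating the softmax shows that each off-diagonal rate $u$ satisfies $|\partial_tu|,|\dot u|,|\partial_t\dot u|\lesssim u$. Choose $\Lambda=C_0d$, with $C_0=C_0(M_0)\ge3$ so large that $P_t(x,x)\ge1/2$ and hypothesis 1 of Proposition A.1 holds.

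Then $|\partial_tP_t|,|\dot P_t|\lesssim P_t$ entrywise, including on the diagonal. Each row of $\partial_t\sqrt{P_t}$ therefore has Euclidean norm $O(1)$, so hypothesis 2 holds with $A=O(1)$ and $B=0$. By Cauchy–Schwarz, hypothesis 3 holds with $\sigma=O(1)$ and $\lambda=0$. Taking $m=1$ and $c=1/(2C_0)$ gives $\mathcal E\lesssim dh$ and $G\lesssim\sqrt d$.

**Lower bounds.** Take $\mathcal V=\{0,+1,-1\}$, $\beta_t=1$ and $\Theta=[-1,1]$, and start from the all-zero sequence. While the number $z$ of zeros exceeds $d/2$, give each zero token the posterior
$$\Big(1-\pi,\ \ \pi\,\frac{2+\theta}4,\ \ \pi\,\frac{2-\theta}4\Big),\qquad\pi=\frac d{4z}.$$
In all other cases, the only admissible token is the current one. This model is $1$-regular and jumps at total rate $d/4$ until it stops.

The final number of nonzero tokens is $\min\{n,\lceil d/2\rceil\}$. Here $n\sim\mathrm{Poi}(d/4)$ for the CTMC, and $n\sim\mathrm{Bin}(N,p)$ with $p=dh/4$ for the Euler sampler. Given their positions, the nonzero tokens are independent signs with mean $\theta/2$. The function
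$$r_1=\operatorname{sgn}(w_N(n)-1)\,\mathbf 1\{|n-d/4|<d/8\}$$
is determined by the final state. With reward $r_1$ and Poisson expectation,
$$J-\tilde J=\mathbb E\big[|w_N(n)-1|;\ |n-d/4|<d/8\big]\ge\frac p{16}-O\Big(\frac p{\sqrt d}\Big)\gtrsim dh.$$
The main term comes from the Barbour–Hall bound. The tail is bounded by Lemma A.2, Cauchy–Schwarz and Chebyshev's inequality.

For the gradient, use the reward $r_1\operatorname{sgn}(\sum_ix^i)$. Given $n$ in the above range, the derivative at $\theta=0$ of the mean of the second factor is $\frac12\mathbb E|\epsilon_1+\dots+\epsilon_n|\gtrsim\sqrt d$, where the $\epsilon_j$ are independent fair signs. Hence $J'(0)-\tilde J'(0)\gtrsim d^{3/2}h$. ∎
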